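# Nearly polyhedral sets: the exact conic cost of prescribing the domain or range of a subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E\subseteq\mathbb R^n$ be a nonempty nearly convex set that is a finite Boolean combination of half-spaces. With linear inequalities free of charge, we determine the least number of three-dimensional second-order cones needed to represent a lower semicontinuous convex function whose subdifferential has domain, or range, $E$. This number counts alternations between removed and kept cells, and its largest value in $\mathbb R^n$ is $\lfloor n/2\rfloor+1$. We also show that the subdifferential domains of proper lower semicontinuous second-order cone representable functions are exactly the nonempty semialgebraic nearly convex sets with second-order cone representable closure.

## 1 Introduction

By classical work of Minty [13] and Rockafellar [16], the subdifferential of a proper lower semicontinuous convex function on $\mathbb R^n$ has nearly convex domain and range. Convexity itself can fail. Rockafellar's function
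$$R(x_1,x_2):=\max\{1-\sqrt{x_1},\,|x_2|\}\quad\text{if }x_1\ge0,\qquad R(x_1,x_2):=+\infty\quad\text{otherwise},$$
is subdifferentiable on a closed half-plane with an open boundary segment deleted. Moffat, Moursi and Wang [14, Theorem 7.7] turned this example into a method. Adding one such function for each edge, they realized every two-dimensional polygon, with its open edges removed, as a subdifferential domain.

Each square root in their construction is a constraint in a three-dimensional second-order cone. Constructions of this kind matter in optimization, because the range of a subdifferential is the set of linear perturbations for which a minimum is attained. In this paper we determine which sets they can reach and, for polyhedral patterns, exactly how many square roots they need. Linear inequalities and auxiliary variables are not counted.

Our main result, Theorem 5.4, gives this number for every nonempty nearly convex finite Boolean combination of half-spaces. Suppose, for instance, that the relative interiors of some proper faces are removed from a polyhedron. Then *the least number of square roots equals the largest number of times that an increasing chain of faces passes from a removed face to a kept one.* Thus one square root suffices for all the polygons of [14], while a closed half-plane minus one boundary point needs two. Theorem 5.6 shows that, with no limit on their number, square roots produce exactly the nonempty semialgebraic nearly convex sets whose closure is second-order cone representable.

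The closest earlier results concern representations of convex sets. Netzer [15] showed that removing suitable families of faces preserves semidefinite representability. Obstructions to representing a given convex set appear in [1, 6, 8, 18] and in the survey [7]. Dimensions of sets of extreme points are used for lower bounds in [11]. Roshchina and Tunçel [17] bound the number of quadratic inequalities needed for prescribed facial dimensions. Lourenço, Muramatsu and Tsuchiya [12] bound the number of facial reduction steps in terms of the nonpolyhedral cones alone.

In our problem the prescribed set need not be convex, and the function may be chosen freely. Facial reduction supplies one unit of our lower bound. The rest comes from covering the graph of the function by a family of polytopes whose number of parameters drops at every alternation. We know of no earlier lower bound for this problem beyond the fact that polyhedral functions have closed subdifferential domains.

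Section 2 collects definitions and known facts, and Section 3 contains the calculus of representations. The lower bound is proved in Section 4. Section 5 gives the matching construction and the two main theorems. Applications follow in Section 6, and open problems in Section 7.

## 2 Preliminaries

### 2.1 Notation and terminology

Our notation follows [16]. The class of proper lower semicontinuous convex functions on $\mathbb R^n$ is $\Gamma_0$. The indicator function of $C$ is $\iota_C$, and $t_+:=\max\{t,0\}$. Polyhedra are closed and convex, and polytopes are bounded polyhedra. Faces are nonempty, and a nonempty convex set is a face of itself. A set $E$ is *nearly convex* if $C\subseteq E\subseteq\operatorname{cl}C$ for some convex $C$. In that case $\operatorname{cl}E$ is convex and $\operatorname{ri}(\operatorname{cl}E)\subseteq E$.

**Definition 2.1 (lift and weight).** A *lift* of $S\subseteq\mathbb R^n$ is a description
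$$S=\{x\mid(\exists y\in\mathbb R^k)(\forall j\in I)\ M_j(x,y)\succeq0\},$$
where $I$ is finite and each *block* $M_j$ is an affine map into the symmetric matrices of some order $m_j$. Its *weight* is $\sum_{j\in I}\binom{m_j}{2}$. It is a *second-order lift* if every $m_j\le2$. A lift of a function is a lift of its epigraph.

Linear inequalities and equations have weight zero. The three-dimensional second-order cone is linearly isomorphic to the cone given by
$$\begin{pmatrix}a&c\\c&b\end{pmatrix}\succeq0\quad\Longleftrightarrow\quad a\ge0,\ b\ge0,\ |c|\le\sqrt{ab}.$$
So the weight of a second-order lift is its number of such cones, which we also call *square roots*. The function $R$ has a lift of weight one.

**Definition 2.2 (nearly polyhedral set).** A set $E\subseteq\mathbb R^n$ is *nearly polyhedral* if it is nonempty, nearly convex, and obtained from finitely many closed half-spaces by unions, intersections and complements.

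For such $E$, the set $P:=\operatorname{cl}E$ is convex and is a finite union of polyhedra. Hence it is a polyhedron [16, Theorem 19.6]. An *adapted subdivision* is a finite family of nonempty polyhedra, called *cells*, such that:

- every face of a cell is a cell;
- the relative interiors of the cells partition $P$;
- every cell $F$ is either *kept*, meaning $\operatorname{ri}F\subseteq E$, or *removed*, meaning $\operatorname{ri}F\cap E=\varnothing$.

The hyperplanes occurring in a description of $E$ cut out such a subdivision. If $F,G$ are cells and $\operatorname{ri}F$ meets $G$, then $\operatorname{ri}F$ meets the relative interior of a face of $G$, so $F$ is that face.

**Definition 2.3 (alternation number).** Fix an adapted subdivision. An *alternating chain of length* $r\ge0$ is a chain of cells
$$F_1\subset G_1\subset F_2\subset G_2\subset\dots\subset F_r\subset G_r$$
with every $F_i$ removed and every $G_i$ kept. A face $H$ of $P$ is *defective* if $\operatorname{ri}H\not\subseteq E$. Set $\nu(E):=0$ if $E=P$, and otherwise
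$$\nu(E):=1+\max\{r\mid\text{some defective face contains an alternating chain of length }r\}.$$

Theorem 5.4 will show that $\nu(E)$ does not depend on the subdivision.

**Example 2.4.**

(i) Suppose that the faces of $P$ form an adapted subdivision. The defective faces are then the removed ones. A chain in a removed face $H$ can be prolonged by $H\subset P$. Conversely, the first $r$ pairs of a chain of length $r+1$ lie in the removed face $F_{r+1}$. Hence $\nu(E)$ is the greatest length of an alternating chain of faces.

(ii) A closed half-plane minus an open boundary segment has $\nu=1$. A closed half-plane minus a boundary point has $\nu=2$, since that point and a boundary ray form an alternating chain.

### 2.2 Auxiliary results on convex sets and functions

**Fact 2.5** [16, Sections 6, 18 and 19]. *Let $C\subseteq\mathbb R^n$ be nonempty and convex.*

(i) *We have $\operatorname{ri}(\operatorname{cl}C)=\operatorname{ri}C\neq\varnothing$. If $x\in\operatorname{ri}C$ and $y\in C$, then $[x,y[\,\subseteq\operatorname{ri}C$.*

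(ii) *The relative interiors of the faces partition $C$. A convex subset of $C$ whose relative interior meets a face is contained in that face.*

(iii) *Suppose that $C$ is a polyhedron. Then its linear images are polyhedra, and it has finitely many faces. Each face $F$ is the zero set in $C$ of an affine function $\ell_F$ that is nonnegative on $C$. If $C$ contains no line, it is the sum of its recession cone and the convex hull of its extreme points.*

**Fact 2.6** [16, Sections 12 and 23]. *Let $f$ be proper and convex.*

(i) *$\operatorname{ri}\operatorname{dom}f\subseteq\operatorname{dom}\partial f\subseteq\operatorname{dom}f$. If $f$ is polyhedral, then $\operatorname{dom}\partial f=\operatorname{dom}f$, and this set is closed.*

(ii) *For $x\in\operatorname{dom}f$, we have $\partial f(x)=\varnothing$ if and only if $f'(x;x_0-x)=-\infty$ for some $x_0\in\operatorname{dom}f$.*

(iii) *$f^*\in\Gamma_0$ and $f^{**}=\operatorname{cl}f$. If $f\in\Gamma_0$, then $\partial f^*=(\partial f)^{-1}$.*

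### 2.3 Auxiliary results on semialgebraic sets and conic duality

**Fact 2.7** [3, Sections 2.2 and 2.8], [5, Chapter 4]. *Sets defined by first-order formulas from semialgebraic data are semialgebraic. The dimension of a finite union of semialgebraic sets is the largest of their dimensions. If $S\ne\varnothing$ and a map $\pi$ on $S$ are semialgebraic, then:*

(i) *$\dim\pi(S)\le\dim S$, with equality when the fibres of $\pi$ are finite;*

(ii) *$\dim(\operatorname{cl}S\setminus S)<\dim S=\dim\operatorname{cl}S$.*

Call a system $M_j(z)\succeq0$, $j\in I$, *regular* if it has a solution at which all blocks of order at least two are positive definite. The next fact is strong duality under this condition.

**Fact 2.8** [12, Proposition 2]. *An affine function $\phi$ is nonnegative on the solution set of a regular system if and only if there are $\zeta\ge0$ and matrices $\Lambda_j\succeq0$ of order $m_j$ such that*
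$$\phi(z)=\zeta+\sum_{j\in I}\operatorname{tr}(\Lambda_jM_j(z))\quad\text{for all }z.$$

## 3 Calculus and basic properties of lifts

The first two results are standard facial reduction [4, 12] and conic calculus [2]. We include proofs to keep track of the weight.

**Lemma 3.1.** *If a system with nonempty solution set $C$ is not regular, then $C$ is the solution set of a system with smaller weight and no larger maximal block order.*

*Proof.* Take $z_0\in\operatorname{ri}C$. There are $j$ with $m_j\ge2$ and $e\ne0$ with $M_j(z_0)e=0$. The affine function $\langle e,M_j(\cdot)e\rangle$ is nonnegative on $C$ and vanishes at $z_0$, so it vanishes on $C$. Hence $M_j(z)e=0$ on $C$.

Let the columns of $V$ be a basis of $e^\perp$. Replace $M_j(z)\succeq0$ by the conditions $M_j(z)e=0$ and $V^{T}M_j(z)V\succeq0$. The solution set is unchanged, and the weight falls by $m_j-1$. ∎

**Proposition 3.2.** *Let $f,g$ be proper convex functions with lifts of weights $w,w'$.*

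(i) *$f+g$ and $\max\{f,g\}$ have lifts of weight $w+w'$. The composition of $f$ with an affine map has a lift of weight $w$.*

(ii) *$f^*$ has a lift of weight at most $w$.*

(iii) *$\operatorname{cl}\operatorname{dom}f$ has a lift of weight at most $w$.*

*In each case, second-order lifts yield second-order lifts.*

*Proof.* (i): Combine the systems, or substitute the affine map into them.

(ii): Let $C$ be the solution set of the system $M_j(x,t,y)\succeq0$ that describes $f(x)\le t$. By repeated use of Lemma 3.1, we may assume that this system is regular. We have $f^*(u)\le\alpha$ if and only if $\alpha+t-\langle u,x\rangle\ge0$ on $C$. Apply Fact 2.8 and compare coefficients. This gives linear equations in $(u,\alpha,\zeta,(\Lambda_j))$, together with $\zeta\ge0$ and $\Lambda_j\succeq0$.

(iii): Treating $t$ as an auxiliary variable gives a lift of $D:=\operatorname{dom}f$, and hence of $\iota_D$. Since $\iota_{\operatorname{cl}D}=\iota_D^{**}$, it remains to apply (ii) twice. ∎

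In particular, a function assembled from polyhedral functions and $k$ copies of $R$ by sums, maxima, affine substitutions and conjugations has a lift of weight at most $k$.

We now show that a defective face uses up one unit of weight.

**Proposition 3.3.** *Let $f\in\Gamma_0$ have a lift of weight $w$, and suppose that $P:=\operatorname{cl}\operatorname{dom}f$ is a polyhedron. Let $H$ be a face of $P$ with $\operatorname{ri}H\not\subseteq\operatorname{dom}\partial f$. Then $w\ge1$, and $\operatorname{epi}f\cap(H\times\mathbb R)$ has a lift of weight at most $w-1$.*

*Proof.* If $w=0$, then $f$ is polyhedral and $\operatorname{dom}\partial f=P$. So $w\ge1$.

The empty set has a lift of weight zero, so assume that $H\cap\operatorname{dom}f\ne\varnothing$. Adding the inequality $-\ell_H(x)\ge0$ to the lift of $f$ gives a lift of $\operatorname{epi}f\cap(H\times\mathbb R)$. By Lemma 3.1, it suffices to show that this enlarged system is not regular.

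Suppose that it is regular. For every affine function $\phi(x,t)$, Fact 2.8 gives
$$\phi\ge0\text{ on }\operatorname{epi}f\cap(H\times\mathbb R)\quad\Longrightarrow\quad(\exists c\ge0)\ \ \phi+c\ell_H\ge0\text{ on }\operatorname{epi}f.\tag{1}$$
Apply (1) to an affine function $\phi(x)$ that is nonnegative on $H\cap\operatorname{dom}f$. Then $\phi+c\ell_H\ge0$ on $P$, so $\phi\ge0$ on $H$. By separation, $\operatorname{cl}(H\cap\operatorname{dom}f)=H$. Thus $\operatorname{ri}\operatorname{dom}(f+\iota_H)=\operatorname{ri}H$.

Now let $a\in\operatorname{ri}H$. By Fact 2.6(i), there is $u\in\partial(f+\iota_H)(a)$. Applying (1) to $\phi(x,t):=t-f(a)-\langle u,x-a\rangle$ yields
$$f(x)\ge f(a)+\langle u,x-a\rangle-c\ell_H(x)\quad\text{for all }x.$$
The right side is affine and equals $f(a)$ at $a$. Hence $\operatorname{ri}H\subseteq\operatorname{dom}\partial f$, a contradiction. ∎

## 4 Lower bounds from alternating chains

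In the next three lemmas, $f\in\Gamma_0$ and a polytope $\Delta\subseteq\mathbb R^n$ are fixed. Put $N:=n+2$, and choose $\beta\in\mathbb R$ with $f\ge\beta$ on $\Delta$.

We say that a tuple $v=(v_1,\dots,v_N)\in\Delta^N$ *carries* a point $x\in\operatorname{dom}f$ if there are $\lambda_l\ge0$ with
$$\sum_l\lambda_l=1,\qquad\sum_l\lambda_lv_l=x,\qquad\sum_{\lambda_l>0}\lambda_lf(v_l)\le f(x).\tag{2}$$
A set $\Theta\subseteq\Delta^N$ carries a set $S$ if every point of $S$ is carried by some member of $\Theta$.

**Lemma 4.1.** *If (2) holds and $x\in\operatorname{dom}\partial f$, then $\operatorname{conv}\{v_l\mid\lambda_l>0\}\subseteq\operatorname{dom}\partial f$.*

*Proof.* Take $u\in\partial f(x)$ and put $g:=f-f(x)-\langle u,\cdot-x\rangle\ge0$. By (2), $g(v_l)=0$ whenever $\lambda_l>0$. So $g$ vanishes on the convex hull of these points, and $u$ is a subgradient of $f$ throughout that hull. ∎

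**Lemma 4.2 (covering).** *Suppose that $T:=\operatorname{epi}f\cap(\Delta\times\mathbb R)$ has a lift of weight $w$. Then $\Delta\cap\operatorname{dom}f$ is carried by a compact semialgebraic set $\Theta\subseteq\Delta^N$ with $\dim\Theta\le w$.*

*Proof.* Let the blocks be $M_j(z,y)$, where $z=(x,t)$. The product of orthogonal groups $\mathcal O:=\prod_jO(m_j)$ is semialgebraic of dimension $w$. For $U=(U_j)\in\mathcal O$, put
$$T_U:=\{z\mid(\exists y)(\forall j)\ U_j^TM_j(z,y)U_j\text{ is diagonal with nonnegative entries}\}.$$
Each $T_U$ is a polyhedron, and $T=\bigcup_UT_U$ by the spectral theorem.

The set
$$W:=\{(U,z_1,\dots,z_N)\mid U\in\mathcal O,\ \text{each }z_l\text{ is an extreme point of }T_U\}$$
is semialgebraic and has finite fibres over $\mathcal O$. So $\dim W\le w$. Write $z_l=(v_l,t_l)$, and let $\Theta$ be the closure of the projection of $W$ to the coordinates $(v_1,\dots,v_N)$. By Fact 2.7, $\dim\Theta\le w$.

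Let $x\in\Delta\cap\operatorname{dom}f$, and choose $U$ with $(x,f(x))\in T_U$. Since $T_U\subseteq\Delta\times[\beta,+\infty[$, it contains no line, and its recession cone lies in $\{0\}\times[0,+\infty[$. Fact 2.5(iii) and Carathéodory's theorem give
$$(x,f(x))=\sum_{l=1}^N\lambda_l(v_l,t_l)+(0,\tau),$$
where $\tau\ge0$ and the sum is a convex combination of extreme points of $T_U$. As $f(v_l)\le t_l$, we obtain (2). ∎

The following lemma is the key step. It does not assume that $f$ is finite or continuous on $\Delta$.

**Lemma 4.3 (descent).** *Let $F\subset G$ be faces of $\Delta$ with*
$$\operatorname{ri}F\cap\operatorname{dom}\partial f=\varnothing,\qquad\operatorname{ri}G\subseteq\operatorname{dom}\partial f.$$
*If a compact semialgebraic set $\Theta\subseteq\Delta^N$ carries $\operatorname{ri}G$, then $F\cap\operatorname{dom}f$ is carried by a nonempty compact semialgebraic set $\Theta'\subseteq\Theta$ with $\dim\Theta'<\dim\Theta$.*

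*Proof.* For each tuple $\sigma=(\sigma_1,\dots,\sigma_N)$ of faces of $\Delta$, put $\Theta_\sigma:=\Theta\cap(\operatorname{ri}\sigma_1\times\dots\times\operatorname{ri}\sigma_N)$. These finitely many sets partition $\Theta$. Define
$$\Theta':=\bigcup_\sigma\operatorname{cl}\big((\operatorname{cl}\Theta_\sigma)\setminus\Theta_\sigma\big).$$
This is a compact semialgebraic subset of $\Theta$, and $\dim\Theta'<\dim\Theta$ by Fact 2.7.

*Step 1: a limiting tuple.* Fix $a\in\operatorname{ri}F$ and points $a_k\in\operatorname{ri}G$ with $a_k\to a$. Each $f(a_k)$ is finite, so we can choose $\tau_k\in\,]0,1[$ with $\tau_k\to0$ and $\tau_kf(a_k)\to0$. Let $x\in F$ be arbitrary, and put
$$x_k:=(1-\tau_k)x+\tau_ka_k\in\operatorname{ri}G.$$
Choose $v^k\in\Theta$ carrying $x_k$, with coefficients $\lambda^k$. After passing to a subsequence, all $v^k$ lie in one $\Theta_\sigma$, the set $J:=\{l\mid\lambda_l^k>0\}$ is independent of $k$, and $v^k\to v$, $\lambda^k\to\lambda$.

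*Step 2: $v\in\Theta'$.* It suffices to show that $v\notin\Theta_\sigma$. Suppose that $v\in\Theta_\sigma$, and let $J_0:=\{l\in J\mid\sigma_l\subseteq F\}$. We first find an affine function $\ell$ with
$$\ell\ge0\text{ on }\Delta,\qquad\ell=0\text{ on }\sigma_l\text{ for }l\in J_0,\qquad\ell(a)>0.\tag{3}$$
If $J_0=\varnothing$, take $\ell:=1$. Otherwise, let $b\in F$ be the average of the points $v_l^1$, $l\in J_0$. Lemma 4.1 gives $b\in\operatorname{dom}\partial f$, so $b\notin\operatorname{ri}F$. The face $F'$ of $\Delta$ with $b\in\operatorname{ri}F'$ is therefore a proper face of $F$, and $a\notin F'$. For $l\in J_0$, the face $F'$ contains $v_l^1$, and hence contains $\sigma_l$. Thus $\ell:=\ell_{F'}$ satisfies (3).

For $l\in J\setminus J_0$, the set $\operatorname{ri}\sigma_l$ misses $F$. It contains every $v_l^k$ and also their limit $v_l$. Hence $\inf_k\ell_F(v_l^k)>0$. Since $\ell$ is bounded on $\Delta$, this and (3) give $c>0$ such that
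$$\ell(v_l^k)\le c\,\ell_F(v_l^k)\quad\text{for all }l\in J\text{ and all }k.$$
Take convex combinations and use $\ell(x)\ge0=\ell_F(x)$. We get
$$\tau_k\ell(a_k)\le\ell(x_k)\le c\,\ell_F(x_k)=c\,\tau_k\ell_F(a_k).$$
Dividing by $\tau_k$ and passing to the limit gives $\ell(a)\le c\,\ell_F(a)=0$, contrary to (3). So $v\in\Theta'$. In particular, $\Theta'\ne\varnothing$.

*Step 3: if $x\in\operatorname{dom}f$, then $v$ carries $x$.* Clearly $x=\sum_l\lambda_lv_l$. Convexity and the choice of $\tau_k$ give $\limsup_kf(x_k)\le f(x)$. Since $f-\beta$ is nonnegative and lower semicontinuous on $\Delta$,
$$\sum_{\lambda_l>0}\lambda_l(f(v_l)-\beta)\le\liminf_k\sum_{l\in J}\lambda_l^k(f(v_l^k)-\beta)\le f(x)-\beta.$$
This proves (2). ∎

**Theorem 4.4.** *Let $f\in\Gamma_0$ and $r\geq1$. Let $F_1\subset G_1\subset\dots\subset F_r\subset G_r$ be faces of a polytope $\Delta$, with $\operatorname{ri}F_i\cap\operatorname{dom}\partial f=\varnothing$ and $\operatorname{ri}G_i\subseteq\operatorname{dom}\partial f$ for all $i$. Then every lift of $\operatorname{epi}f\cap(\Delta\times\mathbb R)$ has weight at least $r$.*

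*Proof.* Given a lift of weight $w$, Lemma 4.2 provides $\Theta_r$ carrying $\operatorname{ri}G_r$, with $\dim\Theta_r\le w$. For $i\ge2$ we have $\operatorname{ri}G_{i-1}\subseteq F_i\cap\operatorname{dom}f$. So Lemma 4.3 applies successively to $F_i\subset G_i$ for $i=r,\dots,1$. It produces nonempty sets $\Theta_{r-1},\dots,\Theta_0$ with
$$w\ge\dim\Theta_r>\dim\Theta_{r-1}>\dots>\dim\Theta_0\ge0.$$
Hence $w\ge r$. ∎

**Corollary 4.5.** *Let $f\in\Gamma_0$, and suppose that $E:=\operatorname{dom}\partial f$ is nearly polyhedral. Then every lift of $f$ has weight at least $\nu(E)$.*

*Proof.* Let the weight be $w$, and assume $\nu(E)\ge1$. Note that $\operatorname{cl}\operatorname{dom}f=\operatorname{cl}E$. Some defective face $H$ contains an alternating chain of length $r:=\nu(E)-1$. Proposition 3.3 gives $w\ge1$, which settles the case $r=0$.

For $r\ge1$, write the chain as $D_1\subset\dots\subset D_{2r}$, and pick $a_i\in\operatorname{ri}D_i$. Since $D_{i-1}$ is a proper face of $D_i$, we have $a_i\notin\operatorname{aff}D_{i-1}$. So the sets $\Delta_i:=\operatorname{conv}\{a_1,\dots,a_i\}$ are faces of the simplex $\Delta:=\Delta_{2r}\subseteq H$. By Fact 2.5(i), $\operatorname{ri}\Delta_i\subseteq\operatorname{ri}D_i$.

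Adding the linear constraints $x\in\Delta$ to the lift from Proposition 3.3 gives a lift of $\operatorname{epi}f\cap(\Delta\times\mathbb R)$ of weight at most $w-1$. Theorem 4.4 yields $w-1\ge r$. ∎

## 5 Nearly convex sets as domains or ranges of subdifferentials of functions with lifts

### 5.1 A general construction

One square root can test, at all boundary points at once, whether a one-sided derivative is positive.

**Lemma 5.1.** *Let $P\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $\delta:P\to[0,+\infty[$ be concave, Lipschitz and not identically zero. Let $\Psi:\mathbb R^n\times\mathbb R\to\mathbb R$ be convex and nondecreasing in its last variable, and let $\gamma(x)$ be the right derivative of $\Psi(x,\cdot)$ at $0$. Define*
$$f(x):=\min_{0\le s\le1}\big(\Psi(x,s)-\sqrt{s\,\delta(x)}\big)\quad\text{for }x\in P,\tag{4}$$
*and $f:=+\infty$ elsewhere. Then:*

(i) *$f\in\Gamma_0$, and $f|_P$ is finite and continuous.*

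(ii) *$\operatorname{dom}\partial f=\{x\in P\mid\delta(x)>0\text{ or }\gamma(x)>0\}$.*

(iii) *If $\Psi$ and $P_\delta:=\{(x,d)\mid x\in P,\ 0\le d\le\delta(x)\}$ have lifts, then $f$ has a lift consisting of their blocks, linear inequalities, and one more block of order two.*

*Proof.* (i): The function $(s,d)\mapsto\sqrt{sd}$ is concave and nondecreasing in $d$ on the nonnegative quadrant. So the expression minimized in (4) is jointly convex and continuous on $P\times[0,1]$. Its minimum over $s$ is convex and continuous on $P$.

(ii): Fix $x\in P$, and for $d\ge0$ put
$$\varphi(d):=\min_{0\le s\le1}\big(\Psi(x,s)-\sqrt{sd}\big).$$
Then $\varphi$ is nonincreasing, $\varphi(0)=\Psi(x,0)$, and $|\varphi(d)-\varphi(d')|\le|\sqrt d-\sqrt{d'}|$. For $x_0\in P$, write $x_\tau:=x+\tau(x_0-x)$. Since $\Psi$ is Lipschitz on bounded sets,
$$f(x_\tau)-f(x)=\varphi(\delta(x_\tau))-\varphi(\delta(x))+O(\tau)\quad\text{as }\tau\downarrow0.\tag{5}$$
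We apply Fact 2.6(ii) in three cases.

*Case 1: $\delta(x)>0$.* Here $\varphi$ is Lipschitz near $\delta(x)$. So (5) is $O(\tau)$ for every $x_0$, and $\partial f(x)\ne\varnothing$.

*Case 2: $\delta(x)=0<\gamma(x)$.* Convexity of $\Psi(x,\cdot)$ gives
$$0\ge\varphi(d)-\varphi(0)\ge\min_{s\ge0}\big(\gamma(x)s-\sqrt{sd}\big)=-\frac{d}{4\gamma(x)}.$$
Again (5) is $O(\tau)$ for every $x_0$, and $\partial f(x)\ne\varnothing$.

*Case 3: $\delta(x)=\gamma(x)=0$.* Choose $x_0$ with $\delta(x_0)>0$. By concavity, $\delta(x_\tau)\ge d:=\tau\delta(x_0)$. Given $c>0$, the choice $s=c^2d$ is admissible for small $\tau$, and it gives
$$\varphi(\delta(x_\tau))-\varphi(0)\le\Psi(x,c^2d)-\Psi(x,0)-cd=-c\tau\delta(x_0)+o(\tau).$$
The error in (5) does not depend on $c$, and $c$ is arbitrary. Hence $f'(x;x_0-x)=-\infty$ and $\partial f(x)=\varnothing$.

(iii): We have $f(x)\le t$ if and only if there are $s,d,c$ with
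$$(x,d)\in P_\delta,\qquad s\le1,\qquad\begin{pmatrix}s&c\\c&d\end{pmatrix}\succeq0,\qquad\Psi(x,s)\le t+c.\qquad∎$$

We next prescribe the set where $\gamma>0$. Let $\mathcal C_0$ be the class of finite polyhedral convex functions on $\mathbb R^n$. Let $\mathcal C_1$ be the class of finite convex functions with a second-order lift. For either class $\mathcal C$, the differences $\mathcal C-\mathcal C$ form a vector space. It is closed under maxima and minima, because
$$\max\{a-b,c-d\}=\max\{a+d,c+b\}-(b+d).$$
This identity, and the device below of restoring convexity by adding convex terms, come from the classical calculus of differences of convex functions; see Hartman [9].

**Lemma 5.2.** *Let $\mathcal C$ be $\mathcal C_0$ or $\mathcal C_1$. Let $p_0,\dots,p_r,q_1,\dots,q_r\in\mathcal C-\mathcal C$, with every $p_i\ge0$. Then there is a function $\Psi$ as in Lemma 5.1, with a second-order lift, such that*
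$$\{\gamma>0\}=\{p_0=0\}\cup\bigcup_{i=1}^r\{p_i=0,\ q_i>0\}.\tag{6}$$
*If $\mathcal C=\mathcal C_0$, the lift can be chosen of weight $r$.*

*Proof.* Write $p_i=\hat p_i-\check p_i$ and $q_i=\hat q_i-\check q_i$, with all four functions in $\mathcal C$. Put
$$g_i(x,s):=\max\{s+\check p_i(x),\hat p_i(x)\}=\hat p_i(x)+(s-p_i(x))_+$$
and
$$\Psi(x,s):=g_0(x,s)+\sum_{i=1}^r\min_{a_i\in\mathbb R}\Big(a_i^2+\max\big\{\hat q_i(x)+g_i(x,s)-a_i,\ \check q_i(x)+\hat p_i(x)\big\}\Big).\tag{7}$$
The minima are attained. The function $\Psi$ is finite, convex and nondecreasing in $s$, and (7) gives a second-order lift. If $\mathcal C=\mathcal C_0$, its only nonlinear constraints are $r$ inequalities $a_i^2\le b_i$, each a block of order two.

Let $h(t):=\min_a(a^2+(t-a)_+)$. This equals $0$ for $t\le0$, equals $t^2$ for $0\le t\le\frac12$, and equals $t-\frac14$ for $t\ge\frac12$. So $h$ is differentiable, $h'\ge0$, and $h'(t)>0$ exactly when $t>0$.

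The $i$th term of the sum in (7) is
$$\check q_i(x)+\hat p_i(x)+h\big(q_i(x)+(s-p_i(x))_+\big).$$
Its right derivative at $s=0$ is $h'(q_i(x))$ if $p_i(x)=0$, and is zero otherwise. The right derivative of $g_0(x,\cdot)$ at $0$ is one if $p_0(x)=0$, and is zero otherwise. Adding these derivatives proves (6). ∎

### 5.2 Nearly polyhedral sets

The next lemma is a finite form of Hausdorff's decomposition of a set into differences of closed sets [10].

**Lemma 5.3.** *Let $E$ be nearly polyhedral and not closed. Let $Y$ be the union of the defective faces, and put $r:=\nu(E)-1$. There are finite, possibly empty, unions of cells $Z_i,Y_i$ such that*
$$E\cap Y=Z_0\cup\bigcup_{i=1}^r(Z_i\setminus Y_i).$$

*Proof.* By Fact 2.5(ii), a cell whose relative interior meets $Y$ lies in a defective face. For a kept cell $G\subseteq Y$, let $\rho(G)$ be the greatest length of an alternating chain contained in $G$. Then $0\le\rho(G)\le r$.

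For $0\le i\le r$, let $Z_i$ be the union of the kept cells $G\subseteq Y$ with $\rho(G)=i$. Let $Y_i$ be the union of the removed faces of these cells. Then $Y_0=\varnothing$. A point of $Z_i\setminus E$ lies in the relative interior of one of these removed faces. Hence $Z_i\setminus Y_i\subseteq E\cap Y$.

Conversely, let $x\in E\cap Y$. Then $x\in\operatorname{ri}G$ for a kept cell $G\subseteq Y$, and $x\in Z_i$ for $i:=\rho(G)$. If $x\in Y_i$, then $G\subset F\subset G'$ with $F$ removed, $G'$ kept and $\rho(G')=i$. Appending $F\subset G'$ to a longest chain in $G$ gives $\rho(G')\ge i+1$, a contradiction. Thus $x\in Z_i\setminus Y_i$. ∎

We can now prove our main result.

**Theorem 5.4.** *Let $E\subseteq\mathbb R^n$ be nearly polyhedral.*

(i) *If $f\in\Gamma_0$ and either $\operatorname{dom}\partial f=E$ or $\operatorname{ran}\partial f=E$, then every lift of $f$ has weight at least $\nu(E)$.*

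(ii) *There is $f\in\Gamma_0$ with $\operatorname{dom}\partial f=\operatorname{ran}\partial f^*=E$ such that both $f$ and $f^*$ have second-order lifts of weight $\nu(E)$. Moreover, $f|_{\operatorname{cl}E}$ is finite and continuous.*

*Proof.* (i): For domains, this is Corollary 4.5. For ranges, apply that corollary to $f^*$ and use Proposition 3.2(ii).

(ii): If $E$ is closed, take $f:=\iota_E$. Otherwise let $P:=\operatorname{cl}E$, and take $Y,r,Z_i,Y_i$ from Lemma 5.3. On $P$, define
$$\delta:=\min\{\ell_H\mid H\text{ is a defective face}\}.$$
This function is nonnegative, concave and Lipschitz, and its zero set is $Y$. It is positive on $\operatorname{ri}P$, because $P$ is not defective. The set $P_\delta$ is a polyhedron. Also $P\setminus Y\subseteq E$, by the definition of a defective face.

A polyhedron $\{\ell_1\le0,\dots,\ell_k\le0\}$ is the zero set of $\max\{0,\ell_1,\dots,\ell_k\}$. Taking minima shows that every finite union of polyhedra is the zero set of a nonnegative member of $\mathcal C_0-\mathcal C_0$. For the empty union, use the constant $1$. Choose such functions $p_i$ for $Z_i$ and $q_i$ for $Y_i$.

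Lemma 5.2 gives $\Psi$ with a second-order lift of weight $r$ and with $\{\gamma>0\}=E\cap Y$. By Lemma 5.1, the function (4) is finite and continuous relative to $P$, has a second-order lift of weight $r+1=\nu(E)$, and satisfies
$$\operatorname{dom}\partial f=(P\setminus Y)\cup(E\cap Y)=E.$$
The claim about $f^*$ follows from Proposition 3.2(ii) and part (i). ∎

**Remark 5.5 (other three-dimensional cones).** Exponential and power cones do not reduce the count. Allow linear inequalities and $k$ constraints $M_j(z,y)\in K_j$, where the $K_j\subseteq\mathbb R^3$ are nonpolyhedral closed convex cones definable in one o-minimal expansion of the real field. Then $k\ge\nu(E)$ in Theorem 5.4(i).

Indeed, Fact 2.7 holds for definable sets [5], and Fact 2.8 holds with interiors of cones and multipliers in the dual cones [12]. The dual cones are of the same kind. Only two arguments change. In Lemma 3.1, if $M_j(z_0)$ is a boundary point of $K_j$, then $M_j(C)$ lies in a proper face of $K_j$. That face has dimension at most two, so it is polyhedral. In Lemma 4.2, take a compact planar base $B_j$ of $K_j$ and a point $b_j\in\operatorname{ri}B_j$. Then $K_j$ is the union of the polyhedral cones generated by $b_j$ and $b$, as $b$ ranges over the relative boundary of $B_j$. The product of these $k$ curves replaces $\mathcal O$.

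### 5.3 Semialgebraic nearly convex sets

**Theorem 5.6.** *For $E\subseteq\mathbb R^n$, the following statements are equivalent:*

(i) *$E=\operatorname{dom}\partial f$ for some $f\in\Gamma_0$ with a second-order lift.*

(ii) *$E=\operatorname{ran}\partial g$ for some $g\in\Gamma_0$ with a second-order lift.*

(iii) *$E$ is nonempty, semialgebraic and nearly convex, and $\operatorname{cl}E$ has a second-order lift.*

*In (i), $f$ can be chosen finite on $\operatorname{cl}E$. The theorem also holds with "lift" in place of "second-order lift" throughout.*

*Proof.* (i)⇔(ii): Use Fact 2.6(iii) and Proposition 3.2(ii).

(i)⇒(iii): Use Fact 2.6(i), Fact 2.7 and Proposition 3.2(iii).

(iii)⇒(i): Put $P:=\operatorname{cl}E$, and let $(e_i)$ be a basis of the subspace parallel to $\operatorname{aff}P$. For $x\in P$, define
$$\delta(x):=\max\{d\in[0,1]\mid x\pm de_i\in P\text{ for all }i\}.$$
This is the smaller of $1$ and the distance from $x$ to $\operatorname{aff}P\setminus P$, measured in the $\ell^1$ norm of that basis. So $\delta$ is Lipschitz, and it is positive exactly on $\operatorname{ri}P$. The set $P_\delta$ is defined by $0\le d\le1$, $x\in P$ and $x\pm de_i\in P$. Hence $\delta$ is concave, and $P_\delta$ has a lift of the same kind as $P$.

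If $\ell$ is affine and $j\geq 1$, then $\ell^{2^j}\in\mathcal C_1$ by repeated squaring. By polarization, these powers span the polynomials of degree at most $2^j$. Thus $\mathcal C_1-\mathcal C_1$ contains all polynomials and their finite minima.

Since $E$ is semialgebraic, we can write $E=\bigcup_{i=1}^r\{p_i=0,\ q_i>0\}$, where $p_i$ is the square of a polynomial and $q_i$ is a finite minimum of polynomials. Apply Lemma 5.2 with $p_0:=1$, and then Lemma 5.1. The resulting $f$ is finite on $P$, has the required lift, and satisfies $\operatorname{dom}\partial f=\operatorname{ri}P\cup E=E$. ∎

## 6 Applications and examples

### 6.1 Sets in the plane

**Example 6.1 (one square root for every polygon).** Let $P=\{\ell_1\ge0,\dots,\ell_m\ge0\}\subseteq\mathbb R^2$ have nonempty interior, with $m\ge2$ and no redundant inequality. Put $\delta:=\min_i\ell_i$ and $\eta:=\min_{i<j}(\ell_i+\ell_j)$. Define
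$$f:=\max\{-\sqrt\delta,\,-\eta\}\ \text{ on }P,\qquad f:=+\infty\ \text{ elsewhere}.$$
Then $f\in\Gamma_0$ has a lift of weight one. At a vertex, $f$ agrees with its finite polyhedral minorant $-\eta$, so it has a subgradient. Near any other boundary point, $f=-\sqrt\delta$ on $P$, so its inward slope is $-\infty$. Thus $\operatorname{dom}\partial f$ consists of the interior and the vertices of $P$. This is the set of [14, Theorem 7.7].

**Corollary 6.2.** *A subset of $\mathbb R^2$ is the subdifferential domain of a function in $\Gamma_0$ with a second-order lift if and only if it is nonempty, semialgebraic and nearly convex.*

*Proof.* Every closed convex semialgebraic subset of $\mathbb R^2$ has a second-order lift, by Scheiderer [20, Theorem 0.1]. Apply Theorem 5.6. ∎

The corollary fails in large dimensions, where some closed convex semialgebraic sets have no lift [19].

### 6.2 Sets in higher dimensions

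**Example 6.3.** From a polytope of dimension $2r$, remove the relative interiors of all faces of odd dimension. All vertices remain, and $r=1$ gives the bounded polygons above. By Example 2.4(i) and Theorem 5.4, this set needs exactly $r$ square roots, whatever the number of faces.

**Corollary 6.4.** *For $n\ge1$, the largest value of $\nu(E)$ over nearly polyhedral sets $E\subseteq\mathbb R^n$ is $\lfloor n/2\rfloor+1$.*

*Proof.* A defective face has dimension at most $n-1$, and dimensions increase strictly along a chain of cells. So a chain of length $r$ in that face satisfies $2r\le n$.

For $n=1$, an open half-line attains the bound. For $n\ge2$, put $r:=\lfloor n/2\rfloor$ and take a simplex $\Delta$ of dimension $2r-1$ in $\{x_n=0\}$. Let $E$ consist of $\{x_n>0\}$ and the relative interiors of the odd-dimensional faces of $\Delta$. The hyperplane $\{x_n=0\}$ is defective. By Proposition 3.3 and Theorem 4.4, every lift of a function in $\Gamma_0$ with subdifferential domain $E$ has weight at least $r+1$. Theorem 5.4(ii) gives $\nu(E)\ge r+1$. ∎

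**Corollary 6.5 (one matrix inequality).** *Let $E$ be nearly polyhedral and not closed. Let $m$ be the least integer such that some $f\in\Gamma_0$ with $\operatorname{dom}\partial f=E$ has a lift consisting of linear inequalities and one block of order $m$. Then*
$$\sqrt{2\nu(E)}<m\le2\big\lceil\sqrt{\nu(E)-1}\,\big\rceil+2.$$

*Proof.* Theorem 5.4(i) gives $\binom m2\ge\nu(E)$.

For the upper bound, put $r:=\nu(E)-1$ and $k:=\lceil\sqrt r\,\rceil$. The squares in (7) enter the lift only through one inequality $\sum_{i=1}^ra_i^2\le b$. Arrange the $a_i$, padded with zeros, in a $k\times k$ matrix $A$. By the Schur complement, that inequality holds if and only if some symmetric $B$ satisfies
$$\begin{pmatrix}\mathrm{Id}&A\\A^T&B\end{pmatrix}\succeq0,\qquad\operatorname{tr}B\le b.$$
Take the direct sum of this block and the one in Lemma 5.1(iii). ∎

### 6.3 Attainment in second-order cone programs

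**Corollary 6.6.** *For every semialgebraic set $S\subseteq\mathbb R^d$, there is a second-order cone program with fixed feasible set and objective depending affinely on $u\in\mathbb R^d$ whose optimal value is finite for every $u$ and is attained exactly when $u\in S$.*

*Proof.* The set $E:=(\mathbb R^d\times\,]0,+\infty[)\cup(S\times\{0\})$ satisfies Theorem 5.6(iii). Take the resulting $f$, finite on $\operatorname{cl}E$, and a second-order lift $M_j(x,t,y)\succeq0$ of $f^*$. Minimize $t-\langle(u,0),x\rangle$ subject to this system. The optimal value is $-f(u,0)$. By Fact 2.6(iii), it is attained if and only if $\partial f(u,0)\ne\varnothing$, that is, if and only if $u\in S$. ∎

## 7 Discussion and open problems

For a nearly polyhedral set, the number of square roots needed is determined by how the set alternates along chains of cells. The number of faces plays no role, and allowing the function to be discontinuous or infinite on the boundary saves nothing. For other semialgebraic sets, Theorem 5.6 reduces existence to the representability of the closure, but it does not determine the least weight.

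We close with three questions.

1. What is the least weight for a semialgebraic nearly convex set whose closure is a half-space or a ball?
2. What is the exact value of $m$ in Corollary 6.5? Does it depend only on $\nu(E)$?
3. How many linear inequalities does a lift of weight $\nu(E)$ need, and how far can additional cones reduce that number?
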